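# BEST MONOTONE APPROXIMATION WITH INTERVAL-ORDERED OUTCOMES: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the best monotone approximation of data in which both the attribute vectors and the outcomes form finite partially ordered sets. Boros, Hammer, and Hooker stated that the problem can be solved in $O(n^3m^3)$ time, for $n$ attribute vectors and $m$ outcomes, whenever the outcome order is *aligned*. We do not prove that statement, because it is false unless P = NP. We give a short proof of the same bound for interval orders, with arbitrary separable penalties, and we show that the problem is NP-hard for every fixed outcome order that is not an interval order. One such order is aligned and has five elements.

**Key words.** monotone regression, interval order, minimum cut, NP-hardness

**AMS subject classifications.** 06A07, 68Q17, 90C27

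## 1. Introduction.

The fitting of a monotone rule to inconsistent observations with partially ordered outcomes was studied by Boros, Hammer, and Hooker [3]. A rule is monotone in their sense if it never assigns a strictly worse outcome to a better object. Incomparable outcomes may be assigned in either order.

Property valuation, one of their applications, shows why this freedom matters. Suppose that an assessor reports a range of prices for each house. A report is objectionable if the range given to a better house lies entirely below the range given to a worse one. Overlapping ranges cause no objection. Outcomes that can be represented by ranges in this way form an *interval order*.

The main theorem of [3] asserts that a best monotone rule can be found in cubic time if the outcomes form an *aligned* order, a class that properly contains the interval orders. That theorem cannot be proved at its stated strength unless P = NP. Its published proof is valid only for *layered* orders, in which the outcomes are split into successive antichains, each entirely below the next. The algorithm of [3] can return a wrong answer even for an interval order with three elements.

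In this paper we prove the cubic bound for all interval orders, and we show that no other outcome order admits a polynomial algorithm unless P = NP. The proof of the bound rests on one observation: an assessor's report is monotone exactly when a single price can be picked from each range so that better houses never get lower prices. Once the prices are picked, each house can take the least penalized range containing its price, independently of the other houses. Picking the prices is a minimum cut problem. The aligned labelings, $V$-partitions, and two successive weight transformations of [3] are not needed.

Section 2 formulates the problem, reviews related work, and introduces an example. The observation above is proved in §3, and the cut is constructed in §4. These two sections are the whole proof of the cubic bound. In §5 we prove hardness for all other orders, and in §6 we apply this to aligned orders and locate the error in [3].

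## 2. Problem statement and main results.

Let $(X,\prec)$ and $(V,\prec)$ be nonempty finite partially ordered sets, given by their comparison tables, with $n=|X|$ and $m=|V|$. A function $f:X\to V$ is *$V$-monotone* if $f(x)\not\succ f(y)$ whenever $x\prec y$. Given arbitrary functions $h_x:V\to\mathbb R$ for $x\in X$, the problem is

$$
\text{minimize}\quad \varepsilon[f]=\sum_{x\in X}h_x(f(x))\quad\text{over all $V$-monotone } f. \tag{SOP}
$$

Constant functions are always feasible. In the *monotone approximation problem* of [3], outcome $\beta$ has been observed $\mu(x,\beta)$ times at $x$, predicting $\alpha$ in place of $\beta$ costs $c_{\alpha,\beta}$, and $h_x(\alpha)=\sum_\beta c_{\alpha,\beta}\,\mu(x,\beta)$.

When $V$ is linearly ordered, (SOP) is well understood. With convex penalties it is a form of isotonic regression [2], [8]. When the penalty counts changed labels, it can be solved by network flows [4]. Arbitrary penalties can be handled by a minimum cut in a network with one path for each element of $X$. This construction extends Picard's treatment of closures [11], and versions of it appear in [1], [3], [9]. The network of §4 is of this known kind.

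For partially ordered outcomes, Takhanov [12] proved NP-hardness under the stronger requirement $f(x)\preceq f(y)$, with the outcome order part of the input. Gupta, Hell, Karimi, and Rafiey [7] classified the minimum cost homomorphism problems to reflexive digraphs. Problem (SOP) is such a problem, with target relation $\not\succ$, but its inputs are restricted to transitive digraphs. Their hardness results therefore do not apply to it directly. We have not found the reduction of §3 or the classification below in the literature.

The order $(V,\prec)$ is an *interval order* if there are nonempty real intervals $I_\alpha=[l_\alpha,r_\alpha]$, $\alpha\in V$, such that $\beta\prec\alpha$ exactly when $r_\beta<l_\alpha$. Equivalently,

$$
\alpha\not\succ\beta\iff l_\alpha\le r_\beta. \tag{2.1}
$$

Following [3], the order is *aligned* if it has a linear extension $\nu_0,\dots,\nu_{m-1}$ with these two properties:

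(C1) if $\nu_i\prec\nu_j$, then $\nu_k\prec\nu_{k+1}$ for some $k$ with $i\le k<j$;

(C2) if $\nu_k\prec\nu_{k+1}$, then $\nu_j\prec\nu_{k+1}$ for all $j\le k$.

We show that (SOP) can be solved in $O(n^3m^3)$ time if $V$ is an interval order (Theorem 1), and that it is NP-hard for every other fixed $V$ (Theorem 2). Hence a polynomial algorithm for aligned orders would imply P = NP (Corollary 2). Arithmetic operations and comparisons are counted at unit cost.

We use two outside results. A minimum source-sink cut in a network with $k$ nodes and nonnegative capacities can be found in $O(k^3)$ time [6]. Computing the minimum size $\tau(G)$ of a vertex cover of a graph $G$ is NP-hard [10].

A small example will accompany the argument. Three houses $x\prec y\prec z$ have been appraised as *low*, *high*, or *open*. The only relation among the outcomes is $\mathit{low}\prec\mathit{high}$, and each misprediction costs 1. Table 1 gives the data; its last two columns are explained in §4. The individually best predictions $(\mathit{high},\mathit{open},\mathit{low})$ are not $V$-monotone, since $x\prec z$.

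TABLE 1. *Observations and penalties, listed in the order low, high, open.*

| house | $\mu$ | $h$ | $H(1)$ | $H(2)$ |
|---|---|---|---|---|
| $x$ | 0, 2, 1 | 3, 1, 2 | 2 | 1 |
| $y$ | 0, 0, 1 | 1, 1, 0 | 0 | 0 |
| $z$ | 2, 0, 0 | 0, 2, 2 | 0 | 2 |

## 3. Interval orders.

An *obstruction* in $V$ is a quadruple $a,A,b,B$ with

$$
a\prec A,\qquad b\prec B,\qquad a\not\prec B,\qquad b\not\prec A. \tag{3.1}
$$

The first lemma is Fishburn's characterization of interval orders [5]. We include the standard proof, since it also produces the intervals.

LEMMA 1. *The order $V$ is an interval order if and only if it has no obstruction. In that case, intervals satisfying* (2.1), *with endpoints in $\{1,\dots,m\}$, can be computed in $O(m^2)$ time.*

*Proof.* In an interval order, an obstruction would give $r_a<l_A\le r_b<l_B\le r_a$, which is impossible.

If there is no obstruction, then any two of the sets $D_\alpha=\{\gamma\mid\gamma\prec\alpha\}$ are comparable by inclusion. Put

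$$
l_\alpha=1+|D_\alpha|,\qquad r_\beta=\max\{l_\gamma\mid\gamma\not\succ\beta\}.
$$

If $\alpha\not\succ\beta$, then $l_\alpha\le r_\beta$; in particular, $l_\beta\le r_\beta$. If $\alpha\succ\beta$, then every $\gamma\not\succ\beta$ has $\beta\in D_\alpha\setminus D_\gamma$, and so $D_\gamma\subsetneq D_\alpha$. Hence $r_\beta<l_\alpha$. Both formulas can be evaluated for all elements in $O(m^2)$ time. □

In the example, $I_{\mathit{low}}=[1,1]$, $I_{\mathit{high}}=[2,2]$, and $I_{\mathit{open}}=[1,2]$.

For the rest of this section and the next, let $V$ be an interval order with the intervals of Lemma 1. Call $t:X\to\{1,\dots,m\}$ *isotone* if $t(x)\le t(y)$ whenever $x\prec y$. The next lemma is the key step. The running maximum in its proof is the familiar device for extending monotone functions; see, e.g., [12, §1].

LEMMA 2. *A function $f:X\to V$ is $V$-monotone if and only if there is an isotone $t$ with $t(x)\in I_{f(x)}$ for all $x\in X$.*

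*Proof.* If such a $t$ exists and $x\prec y$, then $l_{f(x)}\le t(x)\le t(y)\le r_{f(y)}$, so $f(x)\not\succ f(y)$ by (2.1).

Conversely, let $f$ be $V$-monotone, and put

$$
t(y)=\max\{l_{f(x)}\mid x\preceq y\}.
$$

Then $t$ is isotone, because the order of $X$ is transitive. The term $x=y$ gives $t(y)\ge l_{f(y)}$. By (2.1), every term is at most $r_{f(y)}$. □

## 4. Best approximations via minimum cuts.

Adding a constant to $h_x$ does not change the optimal functions, so we may assume that all penalties are nonnegative. For $x\in X$ and $1\le i\le m$, let

$$
H_x(i)=\min\{h_x(\alpha)\mid i\in I_\alpha\}, \tag{4.1}
$$

where the minimum of the empty set is $\infty$.

Form a network with a path $x_0,x_1,\dots,x_m$ for each $x\in X$. All the nodes $x_0$ are identified to form the source, and all the nodes $x_m$ to form the sink. The arcs are

- $(x_{i-1},x_i)$, of capacity $H_x(i)$, for $1\le i\le m$;
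- $(x_i,y_i)$, of capacity $\infty$, for $x\prec y$ and $0<i<m$.

A *cut* is a set $S$ of nodes containing the source but not the sink. Its capacity is the total capacity of the arcs leaving it.

THEOREM 1. *If $V$ is an interval order, then for every $X$ and all real penalties, the optimum of* (SOP) *is obtained from a minimum cut of this network. An optimal function can be found in $O(n^3m^3)$ time.*

*Proof.* Let $f$ be $V$-monotone, take $t$ from Lemma 2, and let $S=\{x_i\mid i<t(x)\}$. As $t$ is isotone, no arc of the second kind leaves $S$. The capacity of $S$ is therefore $\sum_x H_x(t(x))$, which is at most $\varepsilon[f]$ by (4.1).

Conversely, let $S$ be a cut of finite capacity, and let $t(x)$ be the least $i$ with $x_i\notin S$. If $x\prec y$ and $i<t(x)$, then $x_i\in S$, and hence $y_i\in S$. Thus $t$ is isotone. The arc $(x_{t(x)-1},x_{t(x)})$ leaves $S$, so $H_x(t(x))$ is finite. Let $f(x)$ be an outcome attaining this minimum in (4.1). Then $f$ is $V$-monotone by Lemma 2, and $\varepsilon[f]=\sum_xH_x(t(x))$ is at most the capacity of $S$.

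It follows that the function obtained from a minimum cut is optimal. The network has $n(m-1)+2$ nodes and is built in $O(nm^2+n^2m)$ time. Infinite capacities may be replaced by $1+\sum_{x,\alpha}h_x(\alpha)$, which exceeds the optimum. The cut is then found in $O(n^3m^3)$ time. □

In the example, $H(1)$ and $H(2)$ are shown in Table 1, and $H(3)=\infty$. The isotone choices $t=(1,1,1)$, $(1,1,2)$, $(1,2,2)$, $(2,2,2)$ cost $2,4,4,3$, respectively. The first gives the best approximation $f=(\mathit{open},\mathit{open},\mathit{low})$, with penalty 2.

## 5. Hardness via vertex covers.

We now show that Theorem 1 extends to no other outcome order unless P = NP. Fix a $V$ that is not an interval order, and take an obstruction $a,A,b,B$ from Lemma 1. If an element of $\{a,A\}$ were equal or comparable to an element of $\{b,B\}$, transitivity would give $a\prec B$ or $b\prec A$. So the four elements are distinct, and $a\prec A$ and $b\prec B$ are the only relations among them.

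Let $G=(N,E)$ be a simple graph with its edges oriented arbitrarily. The set $X$ consists of the edges of $G$ together with four elements $u^1,u^2,u^3,u^4$ for each $u\in N$. Its relations are

$$
\begin{aligned}
&u^1\prec u^2,\quad u^3\prec u^2,\quad u^3\prec u^4 &&\text{for } u\in N,\\
&u^1\prec e,\quad e\prec v^4,\quad u^1\prec v^4 &&\text{for } e=(u,v)\in E.
\end{aligned} \tag{5.1}
$$

This is a partial order: only an edge $e=(u,v)$ has both a predecessor and a successor, these are $u^1$ and $v^4$, and $u^1\prec v^4$ is listed.

Table 2 assigns to each $x\in X$ a set $K_x$ of correct outcomes. Put $h_x(\alpha)=0$ if $\alpha\in K_x$, and $h_x(\alpha)=1$ for all other $\alpha\in V$. Then $\varepsilon[f]$ counts the *errors* of $f$, that is, the elements $x$ with $f(x)\notin K_x$.

TABLE 2. *Correct outcomes, and the function associated with a vertex cover $C$.*

| $x$ | $u^1$ | $u^2$ | $u^3$ | $u^4$ | $e=(u,v)$ |
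|---|---|---|---|---|---|
| $K_x$ | $\{A\}$ | $\{a,b\}$ | $\{B\}$ | $\{b\}$ | $\{a,B\}$ |
| $f(x)$ if $u\notin C$ | $A$ | $b$ | $a$ | $b$ | $B$ |
| $f(x)$ if $u\in C$ | $a$ | $a$ | $B$ | $B$ | $a$ |

THEOREM 2. *For every fixed finite order $V$ that is not an interval order,* (SOP) *is NP-hard, even if all penalties are $0$ or $1$.*

*Proof.* We show that the instance above has optimum $|N|+\tau(G)$.

Let $C$ be a vertex cover, and define $f$ by Table 2. It makes one error for each vertex outside $C$, two for each vertex in $C$, and none on the edges. So $\varepsilon[f]=|N|+|C|$. Monotonicity can fail only at a pair $x\prec y$ with values $(A,a)$ or $(B,b)$, and neither occurs:

- The value $A$ is taken only at elements $u^1$ with $u\notin C$. Above such an element lie $u^2$, edges with tail $u$, and elements $v^4$. All of these have value $b$ or $B$.
- The value $b$ is taken only at $v^2$ and $v^4$ with $v\notin C$. Below these lie $v^3$, elements $u^1$, and edges with head $v$. The tails of those edges are in $C$, so all of these elements have value $a$ or $A$.

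Hence the optimum is at most $|N|+\tau(G)$.

Conversely, let $f:X\to V$ be any $V$-monotone function, and let $u\in N$. There is an error in $\{u^3,u^4\}$, since $B\succ b$. There is also an error in $\{u^1,u^2,u^3\}$, since $f(u^1)=A$ and $f(u^3)=B$ exclude both correct values of $u^2$. Thus the four elements of $u$ contain at least one error. If they contain exactly one, it is $u^3$, and then $f(u^1)=A$ and $f(u^4)=b$.

Let $C$ be the set of vertices with at least two errors, and let $F$ be the set of edges with neither end in $C$. For $e=(u,v)\in F$, the value $f(u^1)=A$ excludes $f(e)=a$, and the value $f(v^4)=b$ excludes $f(e)=B$. So every edge in $F$ is an error. Adding one end of each such edge to $C$ gives a vertex cover, and therefore

$$
\varepsilon[f]\ \ge\ |N|+|C|+|F|\ \ge\ |N|+\tau(G). \qquad\square
$$

The monotone approximation problem itself is equally hard. Observe each outcome of $K_x$ once at $x$, and charge 1 for each misprediction. The resulting penalty at $x$ is $h_x+|K_x|-1$, which differs from $h_x$ by a constant.

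COROLLARY 1. *Assume* P ≠ NP. *For a fixed finite order $V$, problem* (SOP) *with rational penalties is solvable in polynomial time if and only if $V$ is an interval order.*

## 6. Aligned partial orders.

Consider the order on $\{\nu_0,\dots,\nu_4\}$ whose relations are

$$
\nu_0\prec\nu_2,\qquad\nu_1\prec\nu_2,\qquad\nu_0\prec\nu_4,\qquad\nu_1\prec\nu_3. \tag{6.1}
$$

It is given in [3, §4] as an aligned order that is not an interval order.

COROLLARY 2. *Problem* (SOP) *is NP-hard for the aligned order* (6.1). *Hence the main theorem of* [3] *implies* P = NP.

*Proof.* The only comparable consecutive pair is $\nu_1\prec\nu_2$. Condition (C1) holds with $k=1$ for all four relations, and (C2) holds because $\nu_0\prec\nu_2$. The quadruple $(a,A,b,B)=(\nu_0,\nu_4,\nu_1,\nu_3)$ is an obstruction, so Theorem 2 applies. □

The error in [3] can be exhibited without any complexity assumption. Split an aligned labeling into blocks by cutting between $\nu_{i-1}$ and $\nu_i$ whenever $\nu_{i-1}\prec\nu_i$. Let $V'$ be the layered order whose layers are these blocks. The closure graph of [3, §5] requires, for each such $i$, that $\{x\mid f(x)\in\{\nu_i,\dots,\nu_{m-1}\}\}$ be closed upward in $X$. This says precisely that $f$ is $V'$-monotone.

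By (C1), every $V'$-monotone function is $V$-monotone. The first half of the proof of [3, Theorem 3] asserts the converse. But if $V'\ne V$, there are outcomes $\alpha,\beta$ with $\alpha$ above $\beta$ in $V'$ and not in $V$. On a two-element chain $x\prec y$, the function $f(x)=\alpha$, $f(y)=\beta$ is then $V$-monotone and not $V'$-monotone. So the claimed correspondence holds for all $X$ only if $V$ is layered. Layered orders are interval orders, with each layer represented by a point, and so Theorem 1 includes the problem that the algorithm of [3] actually solves.

In our example, the only aligned labeling is $\mathit{low},\mathit{high},\mathit{open}$, with blocks $\{\mathit{low}\}$ and $\{\mathit{high},\mathit{open}\}$. The closure graph therefore forbids the optimal function $(\mathit{open},\mathit{open},\mathit{low})$. Placing the top $0,1,2,$ or $3$ houses in the upper block costs at best $4,6,5,$ or $3$, respectively. The algorithm of [3] thus returns penalty 3, whereas the optimum found in §4 is 2.
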